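\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[all]{xy}

\newcommand{\Lay}{\operatorname{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Nested clusters and layer stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Jardine's stability theorem for the layer poset of the HDBSCAN hierarchy. The layer poset is the set of clusters, ordered by inclusion. The maps in the theorem are all instances of one thickening construction, and both homotopies come from the fact that clusters which meet are nested. The argument also bounds the parameters of the image points, with no sparseness assumption.
\end{abstract}

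\section*{Introduction}

A finite metric space $X$ and an integer $k \geq 0$ determine an increasing family of degree Rips complexes $L_{s,k}(X)$, $s \geq 0$. The vertices of $L_{s,k}(X)$ are the points that have at least $k$ other points of $X$ within distance $s$, and the simplices are the sets of vertices of diameter at most $s$.

The pairs $(s,[x])$, where $[x]$ is a path component of $L_{s,k}(X)$, form a poset $\Gamma_{k}(X)$, the HDBSCAN hierarchy. Such a pair is a {\it layer point} if the set $[x]$ does not occur as a path component at any smaller parameter. The subposet of layer points is denoted by $\Lay_{k}(X)$.
\medskip

Write $X^{k}_{dis}$ for the space of $(k+1)$-tuples of distinct points of $X$, with a product metric. Suppose that $i: X \subset Y$ is an inclusion of finite metric spaces, and that the Hausdorff distance satisfies $d_{H}(X^{k}_{dis},Y^{k}_{dis}) < r$. Jardine's layer stability theorem \cite[Theorem 8]{layers} gives a homotopy commutative diagram of poset maps
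\begin{equation}\label{eq square}
  \xymatrix{
    \Lay_{k}(X) \ar[r]^{\sigma_{\ast}} \ar[d]_{i_{\ast}} & \Lay_{k}(X) \ar[d]^{i_{\ast}} \\
    \Lay_{k}(Y) \ar[r]_{\sigma_{\ast}} \ar[ur]^{\theta_{\ast}} & \Lay_{k}(Y).
  }
\end{equation}
The maps $i_{\ast}$, $\sigma_{\ast}$ and $\theta_{\ast}$ send a layer point $(s,[z])$ to the largest layer point below
\begin{equation}\label{eq maps}
  (s,[i(z)]), \qquad (s+2r,[z]), \qquad (s+2r,[\theta(z)]),
\end{equation}
respectively, where $\theta(z)$ is a vertex of $L_{s+2r,k}(X)$ within distance $r$ of $z$. A non-empty layer poset has a largest element and is contractible, so the content of the theorem lies in these particular maps and in the particular homotopies, which are the relations
\begin{equation*}
  \theta_{\ast}i_{\ast} \leq \sigma_{\ast}, \qquad i_{\ast}\theta_{\ast} \leq \sigma_{\ast}.
\end{equation*}
We prove the theorem in this form, with the same maps and the same shift $2r$.

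The proof in \cite{layers} follows the one for branch points in \cite{br-pts}. It starts from the degree Rips stability theorem \cite[Theorem 6]{persist}, which chooses a vertex map $\theta$ for each $s$ and builds a homotopy interleaving of complexes. The induced maps of path components are assembled into a commutative diagram of hierarchies. Finally, a deformation retraction $\Gamma_{k}(X) \to \Lay_{k}(X)$ is constructed and used to move that diagram to the layer posets. Adamyk \cite[Theorem 15]{adamyk} extends this last step to general hierarchical clusterings, taking an interleaving as a hypothesis.
\medskip

The proof below needs no interleaving of complexes or hierarchies, no vertex map and no deformation retraction. In the first section we identify $\Lay_{k}(X)$ with a family of subsets of $X$, ordered by inclusion (Lemma \ref{lem sets}). In the second we define a map $F_{r}$ that thickens a cluster by $r$ (Lemma \ref{lem thicken}), and prove one inequality (Lemma \ref{lem compose}):
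\begin{equation*}
  F_{q}F_{r} \leq F_{r+q}.
\end{equation*}
The vertical maps of (\ref{eq square}) are $F_{0}$ and the other three are $F_{r}$, so the two triangles are two cases of this inequality. This is Theorem \ref{th main}. No outside result is used.

Working with sets also makes the relation $1 \leq \theta_{\ast}i_{\ast}$ evident. The introduction of \cite{layers} leaves open the problem of estimating the parameters of the images of a layer point under $\theta_{\ast}i_{\ast}$, $i_{\ast}$ and $\theta_{\ast}$ without extra assumptions. Corollary \ref{cor parameters} gives such estimates, and it contains Lemma 14 and Corollary 15 of that paper.
\medskip

The ingredients have precedents. Cluster trees are classically viewed as nested families of sets \cite{hartigan}, \cite{ebw}. The correspondence between layer points and first occurrences of clusters is in \cite[Lemma 5]{layers} and \cite[Section 2.1]{adamyk}. The triangle inequality estimate in Lemma \ref{lem thicken} is the one used in \cite{persist}. The idea of using all nearby points at once, and composing the resulting relations, comes from the multivalued maps of Chazal, de Silva and Oudot \cite[Section 3]{cdso}; correspondences are used to compare hierarchical clusterings in \cite{cm} and \cite{rs}. Our contribution is to run the whole argument in the poset of sets, where the theorem reduces to the inequality above.

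\section{Layer points}

Fix $k \geq 0$, and let $X$ be a finite metric space. Throughout, ``within $s$'' means at distance at most $s$. Thus $x \in X$ is a vertex of $L_{s,k}(X)$ exactly when $k+1$ distinct points of $X$ (possibly including $x$) lie within $s$ of $x$.

An {\it $s$-cluster} of $X$ is the vertex set of a path component of $L_{s,k}(X)$. For $s \leq t$, each $s$-cluster lies in a $t$-cluster, and distinct $t$-clusters are disjoint. This gives the {\it nesting property}:
\begin{quote}
  If $s \leq t$, then an $s$-cluster of $X$ is contained in any $t$-cluster of $X$ that it meets.
\end{quote}

A {\it cluster} of $X$ is a subset $C$ which is an $s$-cluster for some $s$. Write $b_{X}(C)$ for the least such $s$. It exists, because $L_{s,k}(X)$ is unchanged when $s$ is rounded down to the nearest of the finitely many numbers $d(x,x')$, $x,x' \in X$.

In this language, $\Gamma_{k}(X)$ consists of the pairs $(s,C)$ in which $C$ is an $s$-cluster, and $(s,C) \leq (t,D)$ means that $s \leq t$ and $C \subseteq D$. The layer points are, by definition, the pairs $(b_{X}(C),C)$.

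\begin{lemma}\label{lem sets}
  If $C \subseteq D$ are clusters of $X$, then $b_{X}(C) \leq b_{X}(D)$. Hence $\Lay_{k}(X)$ is isomorphic to the set of clusters of $X$ ordered by inclusion, and the largest layer point below $(s,C)$ is $(b_{X}(C),C)$.
\end{lemma}

\begin{proof}
  If $b_{X}(D) < b_{X}(C)$, then $D \subseteq C$ by nesting, so that $C=D$, which is absurd. Layer points are therefore ordered by their underlying sets alone. The layer point $(b_{X}(C),C)$ is below $(s,C)$, and the underlying set of any layer point below $(s,C)$ is contained in $C$.
\end{proof}

From now on, an element of $\Lay_{k}(X)$ is just a cluster $C$, and $b_{X}(C)$ is called its {\it parameter}.

\section{Stability}

Let $U$, $V$ and $W$ be finite subsets of a metric space $Z$, and let $r,q \geq 0$. For $C \subseteq Z$, write $C^{r}$ for the set of points of $Z$ within $r$ of some point of $C$.

Write $U \prec_{r} V$ if, for all distinct $u_{0}, \dots ,u_{k} \in U$, there are distinct $v_{0}, \dots ,v_{k} \in V$ with $d(u_{j},v_{j}) \leq r$ for all $j$. This holds for every $r \geq 0$ if $U \subseteq V$, and $U \prec_{r} V \prec_{q} W$ implies $U \prec_{r+q} W$.

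\begin{lemma}\label{lem thicken}
  Suppose that $U \prec_{r} V$ and that $C$ is an $s$-cluster of $U$. Then every point of $C$ is within $r$ of a point of $V$, and $V \cap C^{r}$ lies in a single $(s+2r)$-cluster of $V$.
\end{lemma}

\begin{proof}
  For $u \in C$, let $N(u)$ be the set of points of $V$ within $r$ of $u$. There are distinct points $u=u_{0}, \dots ,u_{k}$ of $U$ within $s$ of $u$; take corresponding points $v_{0}, \dots ,v_{k}$ of $V$. Then $v_{0} \in N(u)$, and each point of $N(u)$ is within $r+s+r$ of all the $v_{j}$. So $N(u)$ is a non-empty set of vertices of $L_{s+2r,k}(V)$.

  If $u,u' \in C$ and $d(u,u') \leq s$, then $N(u) \cup N(u')$ has diameter at most $s+2r$, and so it lies in one $(s+2r)$-cluster. Any two points of $C$ are linked by a chain of such pairs.
\end{proof}

When $U \prec_{r} V$, we can therefore define $F_{r}: \Lay_{k}(U) \to \Lay_{k}(V)$ by
\begin{equation*}
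  F_{r}(C) = \text{the $(b_{U}(C)+2r)$-cluster of $V$ that contains $V \cap C^{r}$}.
\end{equation*}
By construction,
\begin{equation}\label{eq birth}
  b_{V}(F_{r}(C)) \leq b_{U}(C)+2r.
\end{equation}

\begin{lemma}\label{lem compose}
  The maps $F_{r}$ preserve order. If $U \prec_{r} V \prec_{q} W$, then
  \begin{equation*}
    F_{q}F_{r} \leq F_{r+q}: \Lay_{k}(U) \to \Lay_{k}(W).
  \end{equation*}
\end{lemma}

\begin{proof}
  If $C \subseteq D$, then $F_{r}(C)$ and $F_{r}(D)$ both contain the non-empty set $V \cap C^{r}$, and $b_{U}(C)+2r \leq b_{U}(D)+2r$. Nesting gives $F_{r}(C) \subseteq F_{r}(D)$.

  For the second claim, take $u \in C$. By Lemma \ref{lem thicken} there is a $v \in V$ within $r$ of $u$, so that $v \in F_{r}(C)$, and then a $w \in W$ within $q$ of $v$. The point $w$ lies in both $F_{q}F_{r}(C)$ and $F_{r+q}(C)$. By (\ref{eq birth}), the levels at which these two clusters are taken satisfy
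  \begin{equation*}
    b_{V}(F_{r}(C))+2q \leq b_{U}(C)+2(r+q).
  \end{equation*}
  Nesting gives $F_{q}F_{r}(C) \subseteq F_{r+q}(C)$.
\end{proof}

A relation $f \leq g$ between poset maps is a natural transformation, hence a homotopy. The stability theorem is now a special case of Lemma \ref{lem compose}.

\begin{theorem}[Jardine]\label{th main}
  Let $X \subset Y$ be finite metric spaces with $d_{H}(X^{k}_{dis},Y^{k}_{dis}) < r$. Then (\ref{eq maps}) defines poset maps $i_{\ast}$, $\sigma_{\ast}$ and $\theta_{\ast}$, independent of all choices, and the diagram (\ref{eq square}) is homotopy commutative. More precisely,
  \begin{equation*}
    \begin{aligned}
      &1 \leq \theta_{\ast}i_{\ast} \leq \sigma_{\ast} &&\text{on } \Lay_{k}(X),\\
      &i_{\ast}\theta_{\ast} \leq \sigma_{\ast} \ \text{ and } \ 1 \leq \sigma_{\ast} &&\text{on } \Lay_{k}(Y).
    \end{aligned}
  \end{equation*}
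\end{theorem}

\begin{proof}
  The hypothesis gives $Y \prec_{r} X$, and the inclusions give $X \prec_{0} Y$, $X \prec_{r} X$ and $Y \prec_{r} Y$. If $z$ belongs to a cluster $C$, then $z \in C^{0}$, and every point within $r$ of $z$ belongs to $C^{r}$. Passing to the largest layer point below does not change the underlying set, by Lemma \ref{lem sets}. So the recipes (\ref{eq maps}) are exactly
  \begin{equation*}
    i_{\ast} = F_{0}, \qquad \sigma_{\ast} = F_{r}, \qquad \theta_{\ast} = F_{r},
  \end{equation*}
  with the sources and targets shown in (\ref{eq square}); a vertex $\theta(z)$ exists by Lemma \ref{lem thicken}.

  Lemma \ref{lem compose}, applied to $X \prec_{0} Y \prec_{r} X$ and to $Y \prec_{r} X \prec_{0} Y$, gives $\theta_{\ast}i_{\ast} \leq \sigma_{\ast}$ and $i_{\ast}\theta_{\ast} \leq \sigma_{\ast}$. For the lower bounds, $C \subseteq X \cap i_{\ast}(C) \subseteq \theta_{\ast}i_{\ast}(C)$ for a cluster $C$ of $X$, and $D \subseteq Y \cap D^{r} \subseteq \sigma_{\ast}(D)$ for a cluster $D$ of $Y$.
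\end{proof}

We turn to the parameters of the image points. The second estimate in part 1) below, and part 2), are proved in \cite[Lemma 14, Corollary 15]{layers} under the assumption that $r < t < t_{+}-2r$, where $t_{+}$ is the next parameter of a layer point of $X$. An estimate of the same shape for least upper bounds appears in \cite{data}.

\begin{corollary}\label{cor parameters}
  In the situation of Theorem \ref{th main}, let $C$ be a cluster of $X$ with parameter $t$, and let $D$ be a cluster of $Y$ with parameter $s$.
  \begin{itemize}
  \item[1)] We have $t \leq b_{X}(\theta_{\ast}i_{\ast}(C)) \leq t+2r$ and $t-2r \leq b_{Y}(i_{\ast}(C)) \leq t$.
  \item[2)] If no cluster of $X$ has its parameter in $(t,t+2r]$, then $\theta_{\ast}i_{\ast}(C) = C$.
  \item[3)] We have $s-r \leq b_{X}(\theta_{\ast}(D)) \leq s+2r$.
  \end{itemize}
\end{corollary}

\begin{proof}
  Since $C \subseteq \theta_{\ast}i_{\ast}(C)$, Lemma \ref{lem sets} and (\ref{eq birth}) give
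  \begin{equation*}
    t \leq b_{X}(\theta_{\ast}i_{\ast}(C)) \leq b_{Y}(i_{\ast}(C))+2r \leq t+2r,
  \end{equation*}
  which is 1). In case 2), it follows that $\theta_{\ast}i_{\ast}(C)$ is a $t$-cluster containing $C$, so it equals $C$.

  The upper bound in 3) is (\ref{eq birth}). For the lower bound, put $e = b_{X}(\theta_{\ast}(D))$, and let $E$ be the $(e+r)$-cluster of $Y$ that contains $\theta_{\ast}(D)$. Each $y \in D$ is within $r$ of some $x \in \theta_{\ast}(D)$. There are $k+1$ distinct points within $e$ of $x$, and these are within $e+r$ of $y$. Thus $y$ is a vertex of $L_{e+r,k}(Y)$, equal or adjacent to $x$. It follows that $D \subseteq E$, and so $s \leq b_{Y}(E) \leq e+r$.
\end{proof}

\begin{remark}
  Take $k=0$ and $X = \{0\} \subset Y = \{0,a\} \subset \mathbb{R}$, where $0 < a < r$. The cluster $D=Y$ has parameter $s=a$, while $\theta_{\ast}(D) = \{0\}$ has parameter $0$. Letting $a$ approach $r$ shows that the lower bound in 3) is sharp.

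  This example also shows that the bound $s \leq b_{X}(\theta_{\ast}(D))$, which is stated for $k=0$ in \cite[Lemma 17]{layers}, needs an additional hypothesis. It is enough to assume $s > r$: when $k=0$ every point is a vertex, so the proof of 3) works with $\max(e,r)$ in place of $e+r$.
\end{remark}

\end{document}
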